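# Universal Learning Without Weight Updates: SGD on a Suitably Initialized KV-Cache of One Fixed Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can a frozen language model learn when gradient descent may change only its key–value cache? We prove that it can learn whatever any efficient algorithm can, and that the model need not grow with the problem. The result holds for almost every choice of weights in a pre-norm rotary transformer with at least seven layers and two heads of dimension at least ten. It uses a designed, data-independent initial cache and learning rate, and data written in four tokens that depend on the model. Plain SGD on the next-token loss, applied to every cache entry, then reproduces any polynomial-time binary classification algorithm from the same examples. After training, the cache is frozen and the model answers by greedy chain of thought. Prefix length, training steps, reasoning length and bits per entry are all polynomial. If the cache stays plastic at test time, it runs any Turing machine with $A$ tape cells for $T$ steps using $O(A)$ slots of $O(\log AT)$-bit numbers. For streaming parity learning, this prefix length is optimal up to a logarithm, and fine-tuning the same fixed model at comparable precision and with a short context window needs exponentially more examples. We make no claim about random or demonstration-based initialization.

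## 1 Introduction

Prefix tuning adapts a frozen transformer by training extra key–value pairs in each attention layer (Li and Liang, 2021). Gupta et al. (2026) found that such a cache, which they call ReasonCache, can match or beat weight updates on reasoning benchmarks while using less data than LoRA. Their theory compares the value directions that the two methods can add in one layer. They leave open whether a cache that keeps learning at test time can support continual learning.

Their experiments concern learning, whereas their theory, like most theory of prefixes, concerns expressivity. A good cache may exist without gradient descent being able to find it. There are also reasons to expect a ceiling. A prefix cannot change a head's relative attention over given inputs (Petrov et al., 2024a), and every gradient must pass through a frozen network of fixed width and depth. We therefore ask:

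> *Is there an efficiently learnable skill that a fixed frozen model cannot acquire by gradient descent on its cache?*

We show that, for almost every model above a small fixed size, there is none among binary prediction tasks. This requires that the initial cache and learning rate may be chosen before the data are seen, and that polynomial precision is available.

The mechanism is that a cache under SGD can act as an addressable memory. Two slots with almost equal keys and large opposite values store a number in the difference of their keys. The forward pass chooses which pair to read, and the backward pass writes to that pair. More memory requires more slots, but no more width or depth.

Our contributions, under the assumptions of Sections 2 and 3.1, are:

- **Offline training is universal.** Cache SGD reproduces any learner given by Boolean circuits, on every sample, at polynomial cost (Theorem 1). One initialization can compete with polynomially many learners at once (Corollary 1). With a randomized initialization, mini-batches and full batches work too (Theorem 2).
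- **A plastic cache is a universal continual learner.** With one gradient step per token, it runs any streaming machine in real time on adversarial streams. The precision is logarithmic in the machine size and the horizon (Theorem 3).
- **Prefix length buys data efficiency.** In the streaming setting, $O(D^2)$ slots learn $D$-bit parities from $2D$ examples. At the same precision, $o(D^2/\log D)$ slots need exponentially many examples, as does fine-tuning the fixed model with a short window (Theorem 4).

## 2 Prefix Tuning

### 2.1 The Frozen Model and Its Cache

The model is a causal transformer with $L\ge7$ layers, $H\ge2$ heads of even dimension $d_h\ge10$, width $d\ge2d_h$, and a vocabulary $\Sigma$ of at least five tokens. Its normalization is
$$\mathcal N(h)=h/\sqrt{\varepsilon_0+\|h\|^2},\qquad \varepsilon_0>0.$$
Gains and scale factors are absorbed into the weights. The rotary matrix $R_i$ turns the $j$-th coordinate plane by the angle $i\omega_j$, with the standard choice $\omega_1=1$.

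The state $h_i$ starts as the embedding $E_{x_i}$ of the $i$-th token. Each head computes
$$q_i=R_iW_Q\mathcal N(h_i),\qquad k_i=R_iW_K\mathcal N(h_i),\qquad v_i=W_V\mathcal N(h_i).$$
It has $m$ *slots* $(\bar k_p,\bar v_p)\in\mathbb R^{d_h}\times\mathbb R^{d_h}$, and it adds to $h_i$ the vector
$$W_O\,\frac{\sum_{p\le m}e^{\langle q_i,\bar k_p\rangle}\bar v_p+\sum_{j\le i}e^{\langle q_i,k_j\rangle}v_j}{\sum_{p\le m}e^{\langle q_i,\bar k_p\rangle}+\sum_{j\le i}e^{\langle q_i,k_j\rangle}}.$$
After its heads, layer $\ell$ adds $F_\ell(\mathcal N(h_i))$, where the MLP $F_\ell$ is any $C^1$ map. The output logits are $U\mathcal N(h_i)$. LLaMA-2 7B has this architecture.

The *cache* $\mathcal P$ consists of all slots of all heads. Everything else is frozen.

### 2.2 Training and Inference

Let $\mathcal L_i(\mathcal P)=-\log p(x_{i+1}\mid x_{\le i},\mathcal P)$. An SGD step subtracts $\eta$ times the gradient from **every** cache entry, with one constant learning rate $\eta$, and rounds the result to a fixed-point grid. Bit counts refer to this storage format. The forward and backward passes use exact arithmetic.

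We study two protocols.

- **Offline.** Each step uses the loss $\sum_i\mathcal L_i$ of a training sequence, as in Gupta et al. (2026). The cache is then frozen, and the model decodes greedily.
- **Plastic.** Tokens arrive in a stream. At time $t$ the model sees a window of at most $n$ tokens ending in $x_t$ and makes its greedy prediction. Then $x_{t+1}$ arrives, and one step is taken on the loss of that token. The new token may come from the environment or be the model's own prediction.

## 3 Theoretical Results

All proofs are in Appendix A. Constants in $O(\cdot)$ may depend on the frozen model.

### 3.1 Setting and Notation

For odd $\ell\le7$, let $O_\ell\in\mathbb R^{d\times2d_h}$ concatenate the output matrices of heads 1 and 2. Let $\Pi_\ell\in\mathbb R^{8\times d}$ stack the first four rows of each of their query matrices.

For even $\ell\le 6$, let $Q_\ell$ and $O_\ell$ be the query and output matrices of head 1. Let $\hat K_\ell$ be the first two rows of its key matrix. Finally, put
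$$\lambda_y(h)=-\log\operatorname{softmax}(Uh/\|h\|)_y .$$

Call the model *regular* if there is a set $\Gamma$ of four tokens such that the following hold.

- **(R1)** For $\ell=2,4,6$, the matrices $[Q_\ell;\hat K_\ell;\Pi_{\ell+1}]\,O_{\ell-1}$ and $\Pi_{\ell+1}O_\ell$ have full row rank. Semicolons denote stacking.
- **(R2)** In each of heads 1 and 2 of layer 1, the fractions of $\|W_QE_x\|^2$ that lie in the first coordinate plane are positive and distinct for $x\in\Gamma$.
- **(R3)** For each $o\in\Gamma$ there are $p_o,w_o\in\operatorname{range}O_7$ such that $o$ is the unique largest coordinate of $Up_o$, and
$$\tfrac{d}{dt}\lambda_y(p_o+tw_o)\big|_{t=0}=1\quad\text{for all }y\in\Gamma.$$

**Proposition 1 (Regularity Is Generic).** *For any MLPs, Lebesgue-almost every choice of the attention, embedding and unembedding matrices is regular.*

From now on the model is fixed and regular, and all data are written in $\Gamma$.

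### 3.2 What One Gradient Step Can Do

A *memory machine* has a control cell $\theta_0\in\{0,\dots,K-1\}$ and data cells $\theta_1,\dots,\theta_A\in\{0,\dots,B\}$. On a sequence of at most $n$ tokens, each position $i$ does three things.

1. It forms $Y_i=\sum_{j\le i}y(j,x_j)$ and counts the number $g_i$ of thresholds below $Y_i$. Position $i$ has its own list of fewer than $J$ thresholds. Every possible $Y_i$ must be at distance at least $\gamma$ from them.
2. It chooses an address $a\ge1$ from $(i,x_i,g_i,\theta_0)$.
3. From $(i,x_i,g_i,\theta_0,\theta_a)$, it chooses an output $o_i\in\Gamma$ and proposes integer increments for cells $0$ and $a$. We collect these in a vector $\Delta_i\in\mathbb Z^{A+1}$.

The real function $y$ and all the choices are arbitrary tables. A *size bound* is a number $M\ge2$ that bounds $n,J,K,A,B,1/\gamma$ and the absolute values of $y$, the thresholds and the increments.

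**Proposition 2 (A Gradient Step Is a Memory Write).** *There is a constant $C_0$, depending only on the regular model, with the following property. For every memory machine with size bound $M$ and every $0<\delta\le M^{-C_0}$, there is an affine map $\theta\mapsto\mathcal P(\theta)$ into caches with*
$$m=16nJK(B+1)+2A$$
*slots per head. For every memory $\theta$, the entries of $\mathcal P(\theta)$ are at most $\delta^{-9}$ in absolute value. If $\|\mathcal P-\mathcal P(\theta)\|_\infty\le\delta^2/8$, then for all $i\le n$ and $x_1,\dots,x_{i+1}\in\Gamma$:*

1. *the greedy prediction at position $i$ is $o_i$;*
2. $\big\|\mathcal P(\theta)-2\delta^3\nabla\mathcal L_i(\mathcal P)-\mathcal P(\theta+\Delta_i)\big\|_\infty\le M^{C_0}\delta^3.$

**Remark 1.** The error in part 2 is uniform over the neighborhood, so errors add over time and are not amplified. The write also does not depend on the label $x_{i+1}$. This needs a token outside $\Gamma$, because the loss gradient has mean zero under the model's own predictions.

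### 3.3 Offline Cache Training Reproduces Any Efficient Learner

A *learner* is a pair of Boolean circuits of fan-in two. The circuit $\mathcal A$, with $G\ge0$ gates, maps $N$ labelled examples in $\{0,1\}^D\times\{0,1\}$ to a hypothesis string. The circuit $\mathcal E$, with $G'\ge1$ gates, maps a hypothesis and an input to a label. Polynomial-time learning algorithms have such circuits of polynomial size. Any random coins can be drawn in advance and built into the circuits.

Identify $\Gamma$ with the pairs $(u,v)\in\{0,1\}^2$, and write a data bit $v$ as the token $(0,v)$. A training sequence lists the $D$ input bits, the label, and an arbitrary end token from $\Gamma$.

**Theorem 1 (Universal Offline Learning).** *For every regular model and every learner there are a learning rate and an initial cache, both independent of the data, with*
$$m=O\big((D+G')(N+G)\big)\ \text{slots},\qquad O\big(D+G'+\log(N+G)\big)\ \text{bits per entry},$$
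*such that the following holds for every sample $\mathcal D$ of $N$ examples.*

*Take one SGD step on each example in order, and then $3G$ steps on arbitrary examples, which may be repeats. Freeze the cache. On every prompt $x\in\{0,1\}^D$, the second bit of the $2G'$-th greedily generated token is $\mathcal E(\mathcal A(\mathcal D),x)$.*

**Interpretation.** The cache inherits every statistical guarantee of the learner, with the same number of examples. The learner may be Gaussian elimination, boosting, or finite-precision fine-tuning of a much larger network. The same frozen model serves all of them.

The training data contain no reasoning traces. The initial cache fixes how a hypothesis is evaluated, and training supplies the hypothesis. Computation can also be moved between the two phases. With $G=0$, one pass stores the demonstrations in the cache, and the whole learning algorithm runs in the chain of thought.

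The initial cache need not be tailored to one learner.

**Corollary 1 (One Initialization for Many Learners).** *Fix an enumeration of pairs of training and prediction programs. Take the first $k$, each stopped after $\tau$ steps. For every regular model and all $D,N,N'$, there is one initial cache, with all costs polynomial in $D,N,N',k,\tau$, that has the following property.*

*For every distribution, after training on $N+N'$ independent examples, its error is, with probability at least $1-\beta$, at most*
$$\min_{j\le k}\operatorname{err}_j+\sqrt{2\ln(2k/\beta)/N'}.$$
*Here $\operatorname{err}_j$ is the error of the $j$-th learner trained on the first $N$ examples.*

Averaging gradients does not destroy the information that the learner needs.

**Theorem 2 (Any Batch Size).** *Let $B$ divide $N$. Average each gradient over a batch of $B$ examples, with the first $N/B$ batches partitioning the sample. For every regular model, learner and $\beta\in(0,1)$, there is a data-independent random initial cache with the following property.*

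*For every sample, with probability at least $1-\beta$, the trained cache makes the predictions in Theorem 1, with each batch passed to $\mathcal A$ in lexicographic order. Slots, steps and bits are polynomial in $D,N,G,G',1/\beta$.*

A learner that needs examples in random order can reshuffle each batch with its own coins.

### 3.4 A Plastic Cache Runs Any Streaming Learner

A *streaming machine* has $K$ states and $A$ memory bits. On each token, it reads one bit whose address is determined by the token and the state. It then overwrites that bit, changes state, and outputs a token.

**Theorem 3 (Universal Continual Learning).** *Fix a regular model, a streaming machine, a window length $n\ge1$ and a horizon $T$. There are a learning rate and an initial cache with $32nK+2A$ slots and $O(\log(2nKAT))$ bits per entry such that the following holds. In the plastic protocol, on every stream over $\Gamma$, the greedy prediction equals the machine's output at every time $t\le T$.*

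A fixed one-tape Turing machine using $A$ cells is a streaming machine with $O(A)$ states and bits, since its head position can be kept in the state. With a constant window it therefore needs $O(A)$ slots. Between examples it computes by generating tokens and training on them.

Every mistake bound, regret bound or retention guarantee of such a learner transfers to the cache, for a horizon exponential in the bit width. This answers the plastic-cache question of Gupta et al. (2026) as a question of possibility.

### 3.5 An Illustrative Example

Let $z$ be uniform in $\mathbb F_2^D$. Examples $(x,\langle x,z\rangle)$, with independent uniform $x$, arrive once each. Any amount of computation is allowed between examples. At the end, the learner must label a query.

**Theorem 4 (Data Efficiency).** *Fix a regular model.*

1. *A suitably initialized plastic cache with window one, $O(D^2)$ slots and $O(\log D)$ bits per entry learns from $2D$ examples in polynomially many steps. With probability at least $1-2^{-D}$, it is correct whatever the query.*
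2. *There is $\alpha>0$ with the following property. Any method that retains at most $D^2/25$ bits between examples, and sees at most $2^{\alpha D}$ examples, reaches accuracy above $3/4$ with probability $O(2^{-\alpha D})$.*

Part 2 follows from Raz (2016). For large $D$ and windows of $o(D^2)$ tokens, it covers every cache with $o(D^2/\log D)$ slots of $O(\log D)$ bits. The prefix length in part 1 is thus optimal up to a logarithm, although the target itself has only $D$ bits.

Under the same window restriction, part 2 covers LoRA and full fine-tuning of the fixed model, from any initialization, with $o(D^2)$ bits of weight and optimizer state per parameter. This is not a comparison at matched parameter counts. The gap arises because a cache can grow inside a fixed model, and Theorem 3 shows that SGD can use the added capacity.

## 4 Related Work

**Expressivity of frozen models.** Wang et al. (2023) and Petrov et al. (2024b) prove universal approximation by prompts and prefixes. Qiu et al. (2025) prove Turing completeness of prompting. These works construct the frozen weights. Hsu and Lai (2026) obtain universal approximation by prompting a random attention layer. Liu, Andoni and Hsu (2026) simulate transformers through the embeddings of a random one whose width grows with the target class. These theorems do not concern what gradient descent reaches. Our use of large prefix logits to suppress the context follows Petrov et al. (2024b) and Hsu and Lai.

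**Universality of gradient descent.** The closest results are those of Abbe and Sandon (2020) and Abbe et al. (2021). They show that SGD on a network built for the purpose can emulate any efficient learner, and the latter work also treats mini-batches. We take from them the plan of storing examples and a clock in trainable parameters. Their networks are designed for the learner and grow with it. Here the network is given, generic and of fixed size. Finn and Levine (2018) prove a related universality result for learned initializations. Corollary 1 uses the enumerate-and-validate idea of Goldreich and Ron (1997).

**Other ingredients.** Paired units with large opposite output weights appear in the study of lazy training (Chizat et al., 2019). Evaluating a circuit gate by gate in a chain of thought follows Li et al. (2024). Storing bits in the digits of a real number follows Siegelmann and Sontag (1995). The plastic protocol is dynamic evaluation (Krause et al., 2018) applied to the cache.

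## 5 Discussion

Freezing a regular transformer does not restrict which binary prediction tasks can be learned in polynomial time, provided the cache may be initialized freely and stored at polynomial precision. A general impossibility theorem for cache training must therefore use a further restriction, for example on initialization, precision, prefix length or reasoning length.

**Limitations and future work.** The initial caches are engineered and have a large dynamic range. They override the pretrained computation, so they do not explain why ordinary prefix tuning works well. Theorems 1 and 2 use polynomially many bits, and all constants depend on the conditioning of the frozen matrices. We have not checked regularity on released checkpoints. Adam and grouped-query attention are not covered. The main next question is how much of this power remains when the cache starts from demonstrations and must preserve the model's existing behavior.

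## A Supplementary Proofs

### A.1 Proof of Proposition 1 (Regularity Is Generic)

The matrices in (R1) have sizes $(d_h+10)\times2d_h$ and $8\times d_h$. Each is a product of two free matrices with inner dimension $d\ge2d_h\ge d_h+10$. Full row rank is therefore attainable, and it fails only on the zero set of a nonzero polynomial.

After clearing denominators, each equality excluded by (R2) is also a nontrivial polynomial equation. Thus (R2) holds almost everywhere, simultaneously for all tokens.

For (R3), fix an injective $O_7$ with range $\mathcal V$, and project the rows $U_y$ of $U$ onto $\mathcal V$. For a four-element set $\Gamma$, consider the Gram determinant of the gradients $\nabla\lambda_y(p)$, $y\in\Gamma$, taken within $\mathcal V$. It is real-analytic on the connected set of pairs $(U,p)$ with $p\in\mathcal V\setminus\{0\}$.

This determinant is not identically zero. Take the rows in $\Gamma$ orthonormal, the other rows zero, and $p$ a unit vector orthogonal to all rows. The gradients are then
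$$|\Sigma|^{-1}\sum_{y'\in\Gamma}U_{y'}-U_y,$$
which are independent because $|\Sigma|>4$. By Fubini's theorem, for almost every $U$ and every $\Gamma$, the gradients are independent at almost every $p$.

For almost every $U$, the projected rows are also distinct and their convex hull has dimension at least four. Let $\Gamma$ consist of four of its vertices. Each $o\in\Gamma$ is the unique maximizer on a nonempty open cone in $\mathcal V$. Choose $p_o$ in that cone with independent gradients, and solve the four linear equations for $w_o$. ∎

### A.2 Proof of Proposition 2 (A Gradient Step Is a Memory Write)

Layers 1, 3, 5 and 7 will be lookup tables. Layer 2 computes $Y_i$, layer 4 reads the control cell, and layer 6 reads a data cell.

#### A.2.1 Conventions

The letter $C$ denotes constants that depend only on the model. We choose $C_0$ last, large compared with all of them.

To the members $s$ of any set of at most $M^C$ labels, assign equally spaced unit vectors $e(s)\in\mathbb R^2$. Distinct labels then satisfy $1-\langle e(s),e(s')\rangle\ge M^{-C}$. We pad these vectors with zeros when needed. We write $e_1,e_2$ for standard basis vectors, and also use $R_i$ for its restriction to a coordinate plane. For $\zeta\in\mathbb R^4$, put $[\zeta]=(\zeta,\zeta)\in\mathbb R^8$.

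We construct a base cache $\mathcal P_0$ that does not depend on $\theta$. All unspecified entries are zero. Write a general cache as
$$\mathcal P=\mathcal P_0+\delta^2\xi.$$
Each cell $a$ will own two slots. Let $\xi_a^+$ and $\xi_a^-$ be the parts of $\xi$ belonging to their keys, and define
$$\vartheta_a=\tfrac12\langle e(a),\xi_a^+-\xi_a^-\rangle .$$
Let $\iota(\theta)$ have $\xi_a^\pm=\pm\theta_ae(a)$ and all other entries zero. Set $\mathcal P(\theta)=\mathcal P_0+\delta^2\iota(\theta)$. Then
$$\iota(\Delta)=2\nabla_\xi\langle\Delta,\vartheta\rangle. \tag{1}$$

Fix a memory $\theta$ and a token sequence. We work on the box $\|\xi-\iota(\theta)\|_\infty\le1/8$, where $|\vartheta_a-\theta_a|\le1/4$.

Write $f=O^*(t)$ if **both $f$ and its gradient in $\xi$** have norm at most $M^Ct$ on this box. In particular, $\xi=O^*(1)$. These bounds add and multiply in the usual way, and Taylor expansions of the smooth functions below hold in this sense by the chain rule.

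We repeatedly use two facts.

**(F1) Bounded terms.** Suppose that at each position $h/S=z+O^*(\delta)$, where $S\ge\delta^{-2}$ and $z$ is independent of $\xi$ with $1/C\le\|z\|\le C$. Then
$$\mathcal N(h)=\mu\,h/S,\qquad\mu=1/\|z\|+O^*(\delta).$$
Hence the token keys and values, the MLP outputs, and the outputs of heads whose base slots are zero are all $O^*(1)$. After division by $S$, they are $O^*(\delta^2)$. The bounds on tokens and heads also hold in layer 1, whose inputs are constant.

**(F2) Selection.** Suppose that the logits of a group of slots exceed all other logits of the head by $\delta^{-1}M^{-C}$ throughout the box. Then restricting the softmax to this group changes the output by $O^*(\delta^2)$. Indeed, each discarded weight is at most $\exp(-\delta^{-1/2})$. The number of terms, the values, and the gradients of logits and values are all at most $\delta^{-C}$.

#### A.2.2 Lookup Layers

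A *state* $s$ is a discrete label that includes the position $i$ and is constant on the box. Say that the input $h_i$ to an odd layer $\ell$ *encodes* $(s,r)$ at scale $S\ge\delta^{-2}$ if $r\in\mathbb R^2$, $r=O^*(1)$, and
$$h_i/S=z(s)+O^*(\delta),\qquad \Pi_\ell h_i/S=[R_i^{-1}e(s),\,\delta r]+O^*(\delta^2).$$
Here $z(s)$ depends only on $s$, and $1/C\le\|z(s)\|\le C$.

**Lemma 1.** *Suppose the input encodes $(s,r)$ at scale $S$, with at most $M^C$ possible states. Fix a coordinate $\kappa\in\{1,2\}$. Give each state a list of at most $M^C$ thresholds $t_1<t_2<\cdots$, bounded in absolute value by $M^C$. Assume that $r_\kappa$ stays at distance at least $M^{-C}$ from them, and let $j$ be the number below $r_\kappa$.*

*Prescribe vectors $z'(s,j)$ with norms in $[1/C,C]$ and $d\times2$ matrices $Z(s,j)$ with norms at most $M^C$. Let the vectors and the columns lie in $\operatorname{range}O_\ell$. Then four slots per pair $(s,j)$, in each of heads 1 and 2, make the layer's output satisfy*
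$$h_i'/(S\delta^{-2})=z'(s,j)+\delta Z(s,j)r+O^*(\delta^2).$$

*Proof.* Index the slots by $(s,j,f)$ with $f\in\{\pm e_1,\pm e_2\}$. Let $i$ be the position recorded in $s$. In both heads, the first two planes of the key are
$$\Big(\big(\delta^{-3}-\delta^{-1}\textstyle\sum_{l\le j}t_l\big)e(s),\ \ R_i(\delta^{-2}j\,e_\kappa+f)\Big).$$
By (F1), the first two planes of either query are
$$\mu\big(e(s)+O^*(\delta^2),\ \ \delta R_ir+O^*(\delta^2)\big).$$

A slot belonging to a state $s'$ has logit
$$\mu\delta^{-3}\langle e(s),e(s')\rangle+O(\delta^{-1}M^C).$$
So the slots of the true state dominate those of other states, as well as the tokens and the zero slots.

Among the slots of the true state, the logit for index $j'$ is a common term plus
$$\mu\delta^{-1}\sum_{l\le j'}(r_\kappa-t_l)+O(M^C).$$
The sum is largest at $j'=j$, by a margin of at least $M^{-C}$. By (F2), only the four slots $(s,j,f)$ matter.

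Their base keys differ only through $f$, so the large terms cancel exactly in the softmax. The remaining logits are $\delta\langle f,r\rangle/\|z(s)\|+O^*(\delta^2)$. Under logits $\langle f,t\rangle$, the mean of $f$ is
$$\frac{(\sinh t_1,\sinh t_2)}{\cosh t_1+\cosh t_2}=\frac t2+O(\|t\|^3).$$
In each head, the mean of $f$ is therefore $\delta r/(2\|z(s)\|)+O^*(\delta^2)$.

As the values of slot $(s,j,f)$ in the two heads, take the two halves of
$$S\delta^{-2}\,O_\ell^{+}\big(z'(s,j)+2\|z(s)\|Z(s,j)f\big),$$
where $O_\ell^+$ is the pseudoinverse. The two heads together produce the required vector. After division by $S\delta^{-2}$, the old residual and the terms in (F1) are $O^*(\delta^2)$. ∎

#### A.2.3 Reading a Cell

**Lemma 2.** *Let $\ell\in\{4,6\}$ and fix $v\in\mathbb R^{d_h}$ with $\|v\|\le C$. Suppose the input satisfies $h_i/S=z+O^*(\delta)$ as in (F1), with $Q_\ell z=R_i^{-1}e(a)$. Give each cell $a'$ held in this layer two slots in head 1, with base keys $\delta^{-1}e(a')$ and base values $\pm S\delta^{-1}v$. Then the layer adds to $h_i/S$ the vector*
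$$\delta\,\frac{\vartheta_a}{\|z\|}\,O_\ell v+O^*(\delta^2).$$

*Proof.* The query is $q=e(a)/\|z\|+O^*(\delta)$, so (F2) selects the two slots of cell $a$. Their logits differ by exactly $\delta^2\langle q,\xi_a^+-\xi_a^-\rangle$. The weighted mean of their base values is
$$S\delta^{-1}v\,\tanh\!\big(\tfrac12\delta^2\langle q,\xi_a^+-\xi_a^-\rangle\big)=S\delta v\,\big(\vartheta_a/\|z\|+O^*(\delta)\big).$$
The value perturbations are $O^*(\delta^2)$, and (F1) covers the rest of the layer. ∎

#### A.2.4 Assembling the Seven Layers

We solve all linear conditions below using fixed right inverses from (R1). The resulting vectors $z$ have norm at most $C$. Their norm is at least $1/C$ because a unit vector is prescribed among their images.

**Layer 1.** Let $s=(i,x)$. In either active head, the query $q(s)=R_iW_Q\mathcal N(E_x)$ has norm bounded below. We claim that the $4n$ query directions are $M^{-C}$ apart.

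For different tokens this follows from (R2), since rotations preserve the norm in the first plane. For one token at positions $i\ne j$, the distance is at least $\operatorname{dist}(i-j,2\pi\mathbb Z)/C$. This is at least $M^{-C}$ by the bound of Mahler (1953): $|\pi-p/q|>q^{-42}$ for integers $p$ and $q\ge2$.

Give each $s$ one slot with key $\delta^{-1}q(s)/\|q(s)\|$. By (F2), its values can be chosen so that
$$h_i/S_1=z(s)+\delta\tilde z(s)+O^*(\delta^2),\qquad S_1=\delta^{-2},$$
where $z,\tilde z\in\operatorname{range}O_1$ satisfy
$$Q_2z=R_i^{-1}e_1,\qquad \hat K_2z=0,\qquad \Pi_3z=\big[R_i^{-1}e(s),\,-\tfrac1{m+i},\,0\big],$$
$$Q_2\tilde z=0,\qquad \hat K_2\tilde z=\|z\|\,y(i,x)R_i^{-1}e_1,\qquad \Pi_3\tilde z=0.$$

**Layer 2.** In head 1, the query at position $i$ is $\mu(e_1+O^*(\delta^2))$. The key of token $j$ is $O^*(1)$, and its first coordinate is $\delta y(j,x_j)+O^*(\delta^2)$. Their logit is therefore
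$$\delta y(j,x_j)/\|z\|+O^*(\delta^2),\qquad z=z(i,x_i).$$
All $m$ base keys are zero, so every slot has logit $O^*(\delta^2)$ and attention weight
$$\frac1{m+i}-\frac{\delta\,Y_i}{\|z\|(m+i)^2}+O^*(\delta^2).$$

Give one slot the value $S_1v$, where $\Pi_3O_2v=[0,0,1,0]$. The constant $1/(m+i)$ cancels the one prescribed in layer 1. The output encodes $(s,r)$, with nominal vector $z+O_2v/(m+i)$ and
$$r=\Big(-\frac{Y_i}{\|z\|(m+i)^2},\ 0\Big).$$

**Layers 3 and 4.** Rescale the machine's thresholds by the factor $-1/(\|z\|(m+i)^2)$, which depends only on $s$. Their margin remains at least $M^{-C}$, so Lemma 1 determines the new state $s'=(i,x_i,g_i)$. Use it with $Z=0$ and a vector $z'$ satisfying
$$Q_4z'=R_i^{-1}e(0),\qquad \Pi_5z'=[R_i^{-1}e(s'),0,0].$$
Layer 4 holds cell $0$. Apply Lemma 2 with $\Pi_5O_4v=[0,0,1,0]$. The output encodes $s'$ and $r=(\vartheta_0/\|z'\|,0)$ at scale $\delta^{-4}$.

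**Layers 5 and 6.** Place thresholds at the half-integers between $0$ and $K-1$, divided by $\|z'\|$. Since $|\vartheta_0-\theta_0|\le1/4$, Lemma 1 determines $s''=(s',\theta_0)$ and hence the address $a$. Choose $z''$ and $Z$ with
$$Q_6z''=R_i^{-1}e(a),\qquad \Pi_7z''=[R_i^{-1}e(s''),0,0],\qquad \Pi_7Zr=[0,0,r_1,0].$$
Layer 6 holds the data cells. Apply Lemma 2 with $\Pi_7O_6v=[0,0,0,1]$. The output encodes $s''$ and
$$r=\big(\vartheta_0/\|z'\|,\ \vartheta_a/\|z''\|\big)$$
at scale $\delta^{-6}$. Both denominators are determined by $s''$.

**Layer 7.** Thresholding $r_2$ in the same way determines $\theta_a$, and hence $o=o_i$ and $\Delta_i$. Given these discrete data, $\langle\Delta_i,\vartheta\rangle$ is a known linear function of $r$. Lemma 1 therefore gives
$$h_i/\delta^{-8}=p_o-\delta\langle\Delta_i,\vartheta\rangle w_o+O^*(\delta^2).$$
By (F1), any later layers preserve this expansion.

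Part 1 of the proposition follows from (R3). The same condition gives, for every label in $\Gamma$,
$$\mathcal L_i=\lambda_{x_{i+1}}(p_o)-\delta\langle\Delta_i,\vartheta\rangle+O^*(\delta^2).$$
Since $\nabla_{\mathcal P}=\delta^{-2}\nabla_\xi$, equation (1) yields
$$-2\delta^3\nabla_{\mathcal P}\mathcal L_i=\delta^2\iota(\Delta_i)+O(M^C\delta^3).$$
This is part 2.

The largest lookup uses at most $4\cdot4n\cdot JK(B+1)$ slots, and layer 6 uses $2A$. Every entry is at most $\delta^{-8}M^C\le\delta^{-9}$ in absolute value. ∎

### A.3 From One Step to Many

**Lemma 3.** *Consider $T$ steps, each using a sum of at most $n$ losses $\mathcal L_i$, or an average of such sums. Update the machine's memory by the corresponding sums or averages of the $\Delta_i$. Assume that all cells remain integers in their allowed ranges.*

*There are an initial cache, a learning rate and a storage format with $O(\log(MT))$ bits, depending only on the model, the initialized machine and $T$, for which the greedy predictions equal the machine's outputs before and after every step.*

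*Proof.* Let $\delta$ be the largest power of two with
$$8(T+1)(nM^{C_0}+1)\,\delta\le1.$$
Take $\eta=2\delta^3$, round to multiples of $\delta^3$, and start from the rounded cache of the initial memory.

Since $\mathcal P(\cdot)$ is affine, Proposition 2 shows that each step, including rounding, increases $\|\mathcal P-\mathcal P(\theta)\|_\infty$ by at most $(nM^{C_0}+1)\delta^3$. By induction, this distance never exceeds $\delta^2/8$. The entries need at most $12\log_2(1/\delta)+O(1)$ bits. ∎

### A.4 Proof of Theorem 1 (Universal Offline Learning)

Put $T=N+3G$ and $n=D+2G'$. We build a memory machine with one binary data cell for each input bit and each gate of $\mathcal A$. Its control cell is $\theta_0=2t+c$, where $t\le T$ is a clock and $c$ is an accumulator bit. All cells start at zero. While $t<T$, position 1 advances the clock, and no other position changes the control cell. Unspecified increments are zero.

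**Storing the sample ($t<N$).** Each position $i\le D+1$ adds the data bit of its token to the cell for bit $i$ of example $t+1$. The end token ensures that the label position also has a loss.

**Running the learner ($N\le t<T$).** Only position 1 acts, and it ignores its token. It processes the gates in topological order, in three steps each. It loads the first operand into $c$, combines $c$ with the second operand, and adds $c$ to the gate's cell.

At time $T$, every bit of $\mathcal A(\mathcal D)$ is stored in a known cell.

**Reasoning ($t=T$).** Write the $j$-th token as $(u_j,v_j)$. Evaluate $\mathcal E$ by a straight-line program
$$v_{i+1}=f_i\big(v_i,\ v_{p(i)},\ \theta_{a(i)}\big),\qquad D\le i<n,\quad p(i)\le i.$$
Two instructions suffice for each gate: one loads the first operand, and the other combines it with the second. With the output gate last, $v_n$ is the answer.

Position $i$ sees $v_i$ and can read $\theta_{a(i)}$. To give it $v_{p(i)}$, set
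$$y\big(j,(u,v)\big)=v\!\!\sum_{\substack{D\le l<n\\ p(l)=j}}\!\!3^{-l}\;-\;u\,3^{-(j-1)},$$
and use the single threshold $\tfrac34\,3^{-i}$.

The terms of $Y_i$ with $l>i$ total at most $3^{-i}/2$, and all other terms are multiples of $3^{-i}$. Thus, on every sequence,
$$Y_i\in3^{-i}\big(\mathbb Z+[0,\tfrac12]\big). \tag{2}$$
The margin condition holds with $\gamma=3^{-n}/4$.

Let position $i\ge D$ output the token $\big(g_i,\,f_i(v_i,g_i,\theta_{a(i)})\big)$. We show by induction that $g_i=v_{p(i)}$. Prompt tokens have $u_j=0$. Earlier generated tokens have $u_{l+1}=v_{p(l)}$, which cancels every term with $l<i$. Hence
$$Y_i=\sum_{\substack{i\le l<n\\ p(l)\le i}}v_{p(l)}3^{-l}\ \in\ 3^{-i}\big(v_{p(i)}+[0,\tfrac12]\big),$$
and the threshold returns $v_{p(i)}$.

This machine has $J=2$, $B=1$, $K=2(T+1)$ and $A=N(D+1)+G$. It has a size bound with $\log M=O(n+\log T)$. Proposition 2 and Lemma 3 give the theorem. ∎

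### A.5 Proof of Corollary 1 (One Initialization for Many Learners)

Train all $k$ learners on the first $N$ examples, treating an unfinished run as returning $0$. Select the one with least error on the other $N'$ examples. This procedure and its predictor have circuits of polynomial size, so Theorem 1 applies.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every validation error is within $\sqrt{\ln(2k/\beta)/(2N')}$ of the true error. The selected learner loses at most twice this amount. ∎

### A.6 Proof of Theorem 2 (Any Batch Size)

We modify the machine of Section A.4. Draw $\rho_1,\dots,\rho_{D+1}$ independently and uniformly from $\{1,\dots,R\}$, where $R=\lceil(D+1)N^2/\beta\rceil$. Put $\rho_j=0$ for larger $j$, and define the hash
$$\chi_i=\sum_{j\le i}\rho_jv_j.$$
Two distinct strings of equal length at most $D+1$ collide with probability at most $1/R$. So, with probability at least $1-\beta$, no two distinct equal-length prefixes in the sample collide.

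Add $\rho_jv$ to $y(j,(u,v))$. At position $i$, use the thresholds
$$l-\tfrac14\,3^{-i}\quad\text{and}\quad l+\tfrac34\,3^{-i},\qquad l=0,\dots,(D+1)R.$$
Equation (2) still holds, so the margin is unchanged. On training sequences and correctly generated sequences, the old value of $Y_i$ lies in $[0,\tfrac12]$. The new count $g_i$ is therefore $2\chi_i+1$ plus the old bit, and it determines both.

During the first $N/B$ steps, position $i$ proposes to add $B$ to a cell indexed by $(t,i,\chi_i,v_i)$. After averaging, this cell counts the examples of batch $t$ with that hash and that bit. Increments to the control and gate cells are the same for all examples, so averaging preserves them.

Without collisions, the counts determine each batch as a multiset. Start from a nonzero cell with $i=D+1$, whose count gives the multiplicity of an example. Compute $\chi_{i-1}=\chi_i-\rho_iv_i$. The unique nonzero cell with indices $(t,i-1,\chi_{i-1})$ then gives $v_{i-1}$, and we continue backwards.

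A circuit of polynomial size performs this decoding from the binary digits of the counts and sorts each batch. Place it before $\mathcal A$. The machine can read any one digit of a count in one step, so gate evaluation and reasoning proceed as before. Lemma 3 completes the proof. ∎

### A.7 Proof of Theorem 3 (Universal Continual Learning)

Use a memory machine with $B=J=1$ and $y=0$, whose tables ignore the position. Its control cell holds the streaming machine's state, and its data cells hold the memory bits. Its increments are the differences between the new and old contents.

At time $t$, only the last position of the window contributes a loss. The update therefore performs the transition on $x_t$, whatever $x_{t+1}\in\Gamma$ is. Apply Lemma 3 with $M=\max\{2,n,K,A\}$. The conclusion holds for every stream, and so also for adaptively chosen ones. ∎

### A.8 Proof of Theorem 4 (Data Efficiency)

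**Part 1.** A Turing machine with $O(D^2)$ cells stores the examples and the query as they arrive. It then solves the linear system and outputs the label in polynomial time, emitting a waiting token until it finishes. Apply Theorem 3 with $n=1$.

The solution is unique unless some nonzero vector is orthogonal to all $2D$ inputs. This has probability at most $2^D\cdot2^{-2D}=2^{-D}$.

**Part 2.** We use the theorem of Raz (2016). For every $c<1/20$ there is $\alpha>0$ such that a branching program with at most $cD^2$ bits of memory, reading at most $2^{\alpha D}$ examples, outputs $z$ with probability $O(2^{-\alpha D})$. Its transitions may be arbitrary functions.

Fix the method's random coins. It is then such a program, with $c=1/25$, and its final memory determines a predictor on $\mathbb F_2^D$. Distinct parities disagree on half of all inputs, so at most one parity agrees with this predictor on more than three quarters of them. Label the final memory with that parity, if there is one.

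Accuracy above $3/4$ then implies that the program outputs $z$. Raz's bound applies, and averaging over the coins finishes the proof. ∎
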